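# Which Formulas Can a Temporal GNN Express? Exact Fragments and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph neural networks (TGNNs) have recently been compared using $\mathsf{PTL}{\times}\mathsf K$, a combination of past temporal logic and modal logic. Recursive TGNNs express all of its formulas. Time-and-graph and global TGNNs do not, and for them only sufficient conditions are known, given by two fragments $\mathcal L_1$ and $\mathcal L_2$. We ask whether one can tell, given a formula, which architectures express it. We show that time-and-graph TGNNs express exactly the formulas equivalent to ones in $\mathcal L_1$, however powerful their components are. Global TGNNs express more than $\mathcal L_2$, and we determine their exact fragment. In both cases expressibility amounts to invariance under simple modifications of the input graph, and deciding it is ExpSpace-complete.

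## 1 Introduction

Logic gives a precise account of the properties that static graph neural networks can detect [2, 4]. Sälzer, Wałęga, and Lange [14] extended this programme to *temporal* GNNs, whose inputs are graphs with changing edges and labels. They proved that recursive TGNNs express every formula of the logic $\mathsf{PTL}{\times}\mathsf K$. For time-and-graph and for global TGNNs, they gave one inexpressible formula and one expressible fragment, $\mathcal L_1$ and $\mathcal L_2$ respectively.

This leaves the status of the remaining formulas open. For example, $\mathcal L_1$ forbids a modality to combine a neighbour's present with its past. The formula

$$(\Box\mathsf Yb\lor\Box\neg\mathsf Yb)\land\Diamond(a\leftrightarrow\mathsf Yb)$$

breaks this rule. A time-and-graph TGNN nevertheless expresses it, because the first conjunct says that all neighbours agreed on $b$ yesterday. We therefore ask: *given a formula, can we tell whether an architecture expresses it?* Searching through networks does not settle this, since they can count neighbours and store whole histories in real-valued states.

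**Our contribution.** We answer the question for both architectures.

- A formula is expressible by a time-and-graph TGNN if and only if it is equivalent to an $\mathcal L_1$ formula (Theorem 1). Even then, the network may have to be exponentially larger than a recursive one (Theorem 2).
- A formula is expressible by a global TGNN if and only if it is equivalent to a formula of a new fragment $\mathcal L_2^+$ (Theorem 3). Here the components matter: sum aggregation gives strictly more than $\mathcal L_2$ and strictly less than $\mathcal L_2^+$ (Theorem 4).
- Both expressibility problems are ExpSpace-complete, and so is satisfiability (Theorems 5 and 6, Corollary 7).

The proofs are constructive. From a specification they yield either a network of the chosen architecture, or two inputs that the specification separates and no such network does.

## 2 Related work

**Temporal GNNs.** The closest work is [14], whose logic and architectures we adopt. Gao and Ribeiro [7] and Wałęga and Rawson [18] study which inputs time-and-graph and global models can distinguish. To our knowledge, the formulas that these models express have not been characterised, and the decision problem has not been considered.

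**Preservation and decomposition.** Barceló et al. [2] characterise the first-order properties expressible by static GNNs. Wałęga and Cuenca Grau [17] characterise static GNN classifiers preserved under embeddings and homomorphisms. Our results are preservation theorems in this spirit, with invariances specific to the temporal architectures. We use the known decomposition of modal formulas over products of graphs [13]. Such decompositions can be non-elementary in size [9], and our decision procedure avoids them.

**Temporal description logics.** Since edges may change, the logic of [14] is close to temporal $\mathcal{ALC}$ without rigid roles. There, concept satisfiability is in PSpace for future operators over $\mathbb N$ [15]. On finite traces, satisfiability is ExpSpace-complete when formulas can quantify over the whole domain [1]. Our lower bound has no such quantification available. It combines the bottleneck computations of Barrington [3] and Cai and Furst [5] with the classical encoding of information in the residues of a length [16].

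## 3 Notation

Graphs are finite, undirected, and loop-free. Fix a finite set $C$ of colours. A *temporal graph* $TG$ of length $n$ is a sequence of snapshots $G_t=(V,E_t,c_t)$, $1\le t\le n$, with $c_t:V\to2^C$. We write $N_t(x)$ for the neighbours of $x$ in $G_t$, and $TG_{\le t}$ for the first $t$ snapshots.

Formulas of $\mathsf{PTL}{\times}\mathsf K$ are given by

$$\varphi::=\top\mid c\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond\varphi\mid\mathsf Y\varphi\mid\mathsf P\varphi\qquad(c\in C).$$

At a node $x$ and time $t$:

- $c$ holds if $c\in c_t(x)$;
- $\Diamond\varphi$ holds if $\varphi$ holds at $(y,t)$ for some $y\in N_t(x)$;
- $\mathsf Y\varphi$ holds if $t>1$ and $\varphi$ holds at $(x,t-1)$;
- $\mathsf P\varphi$ holds if $\varphi$ holds at $(x,s)$ for some $s<t$.

We put $\Box=\neg\Diamond\neg$. A formula is *temporal* if it has the form $Q\psi$ with $Q\in\{\mathsf Y,\mathsf P\}$, and is a *$\mathsf K$-formula* if it contains neither operator. Its *depth* is the nesting depth of $\Diamond$. A pointed temporal graph $(TG,v)$ satisfies $\varphi$ if $\varphi$ holds at $(v,n)$.

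## 4 Temporal GNNs

A message-passing network (MPNN) is a finite sequence of layers. Each layer replaces the vector $\mathbf h_x$ of every node by $\mathsf{comb}(\mathbf h_x,\mathsf{agg}\{\!\{\mathbf h_y:y\in N(x)\}\!\})$. Unless stated otherwise, all component functions are arbitrary. We recall the three architectures of [14].

A *recursive* TGNN applies one MPNN to each snapshot in turn. Each node is labelled with its current colours together with its previous state.

A *time-and-graph* TGNN processes these two labels with separate MPNNs. Starting from $\mathbf h(0)=\mathbf 0$, it computes

$$\mathbf h_x(t)=\mathit{Cell}\big(M_1(G_t,x),\;M_2((V,E_t,\mathbf h(t-1)),x)\big).$$

A *global* TGNN has a time function $\eta$ and an operation $\circ$ on vectors. Starting from $\mathbf h^{0}_x(t)=c_t(x)$, it computes

$$\mathbf h^{i+1}_x(t)=\mathsf{comb}^{i+1}\big(\mathbf h^i_x(t),\ \mathsf{agg}^{i+1}\{\!\{\mathbf h^i_y(s)\circ\eta(t-s):s\le t,\ y\in N_s(x)\}\!\}\big).$$

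In each case a function $\mathsf{out}$ is applied to the final vector of $v$ at time $n$. The TGNN *expresses* $\varphi$ if it outputs $1$ exactly on the pointed temporal graphs satisfying $\varphi$.

Feedforward networks (FNNs) use the activation $\mathsf{trReLU}(x)=\max(0,\min(1,x))$. A time-and-graph TGNN is *standard* if it aggregates by summation, combines by FNNs, and has single-layer FNNs as $\mathit{Cell}$ and $\mathsf{out}$. A global TGNN is *sum-aggregating* if each aggregation applies an FNN to the messages and sums the results, and its combination and output functions are FNNs. These are the kinds of network used in [14, Theorems 4 and 6].

## 5 Formulas expressible by time-and-graph TGNNs

Call a formula *present* if it is a $\mathsf K$-formula, and *past* if every occurrence of a colour in it lies under a temporal operator. The fragment $\mathcal L_1$ consists of the formulas in which every subformula $\Diamond\psi$ is present or past. (We read the definition in [14] as referring to occurrences, as the proof there does.)

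A time-and-graph TGNN sees how the current colours are arranged in a snapshot and how the past states are arranged. It does not see how the two arrangements are aligned. The next definition isolates this weakness.

**Definition 1.** Let $(TG,v)$ have length $n$ and let $t\le n$. Let $\sigma$ be an automorphism of $(V,E_t)$ such that $\sigma^2=\mathrm{id}$, $\sigma(v)=v$, and every node moved by $\sigma$ is isolated at all times after $t$. Replacing $c_t$ by $c_t\circ\sigma$ is called a *twist*.

Twists turn out to be the only obstacle.

**Theorem 1.** *For $\varphi\in\mathsf{PTL}{\times}\mathsf K$, the following are equivalent:*

1. *some time-and-graph TGNN expresses $\varphi$;*
2. *$\varphi$ is invariant under twists;*
3. *$\varphi$ is equivalent to a formula of $\mathcal L_1$;*
4. *some standard time-and-graph TGNN expresses $\varphi$.*

*Proof sketch.* Replace a snapshot by its tensor square, in which $(a,b)$ takes both its past and its colours from $a$. This preserves all formulas on the diagonal. Exchanging the coordinates is a twist, after which the past depends only on $a$ and the colours only on $b$. On such a product, every modal formula splits into present and past parts. Doing this for all snapshots turns $\varphi$ into an $\mathcal L_1$ formula. See Appendix B.1. ∎

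The step from (1) to (2) uses only that $M_1$ and $M_2$ are isomorphism-invariant functions of a node's connected component. Replacing them by stronger encoders of this kind therefore adds no formulas.

Expressibility can still be costly. Consider

$$\varphi_k=\bigwedge_{i\le k}(\Box\mathsf Yb_i\lor\Box\neg\mathsf Yb_i)\ \land\ \Diamond\bigwedge_{i\le k}(a_i\leftrightarrow\mathsf Yb_i).$$

The construction of [14, Theorem 1] gives a recursive TGNN for $\varphi_k$ of size polynomial in $k$.

**Theorem 2.** *The formula $\varphi_k$ is expressible by a time-and-graph TGNN. In any such TGNN whose $\mathit{Cell}$ and $\mathsf{out}$ are FNNs, these together have $\Omega(2^{k/2})$ neurons, whatever $M_1$ and $M_2$ are.*

*Proof sketch.* On a star, $M_1$ sees a set $S\subseteq\{0,1\}^k$, $M_2$ sees a word $w$, and the cell must decide whether $w\in S$. Counting sign patterns gives the bound. See Appendix B.2. ∎

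## 6 Formulas expressible by global TGNNs

In $\mathcal L_2$, every temporal operator is immediately followed by $\Diamond$. We relax this condition.

**Definition 2.** A formula is *blind* if it is a Boolean combination of $\top$ and of formulas beginning with $\Diamond$, $\mathsf Y$, or $\mathsf P$. We call the latter its *constituents*. A formula is *shielded* if the argument of each of its temporal operators is blind. It belongs to $\mathcal L_2^+$ if, in addition, each such argument becomes false when all its constituents are set to false.

For example, $\mathsf{YY}\Diamond\top$ and $\mathsf P(\Diamond a\land\neg\mathsf Y\Diamond b)$ are in $\mathcal L_2^+$, while $\mathsf Ya$ and $\mathsf Y\top$ are not. The two conditions reflect two limitations of global TGNNs. A node learns about its own earlier colours only through its neighbours, and it cannot see when time began.

**Definition 3.** Suppose that two nodes have the same neighbours at all times up to and including $t$, and the same colours at all times before $t$. Exchanging their colours at time $t$ is a *twin swap at $t$*. A twin swap in a graph of length $n$ is *early* if $t<n$. *Padding* prepends a snapshot with no edges and no colours.

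**Theorem 3.** *For $\varphi\in\mathsf{PTL}{\times}\mathsf K$, the following are equivalent:*

1. *some global TGNN expresses $\varphi$;*
2. *$\varphi$ is invariant under early twin swaps and padding;*
3. *$\varphi$ is equivalent to a formula of $\mathcal L_2^+$.*

*Proof sketch.* A node's earlier colours cannot simply be erased, because its neighbours saw them. Call a set of colours admissible if a twin carrying it would show the neighbours nothing new. The true colours are admissible, and a blind formula describes the least admissible set. Adding such a twin and swapping replaces the true colours by this canonical set. Induction on depth and time gives a shielded formula, and padding supplies the remaining condition. See Appendix B.3. ∎

Unlike in Theorem 1, the networks used in [14] do not reach the full power of the architecture. They do, however, exceed $\mathcal L_2$.

**Theorem 4.** *The formula $\mathsf{YY}\Diamond\top$ is expressible by a sum-aggregating global TGNN but has no equivalent in $\mathcal L_2$. The $\mathcal L_2^+$ formula $\mathsf P(\Diamond a\land\Diamond b)$ is expressible by no sum-aggregating global TGNN, for any $\eta$ and $\circ$.*

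*Proof sketch.* The fragment $\mathcal L_2$ cannot tell a lone contact two steps ago from one three steps ago. The second formula asks whether two arbitrarily large sets of times intersect, which a fixed FNN cannot decide from a sum of their encodings. See Appendix B.4. ∎

## 7 Deciding expressibility

One could translate $\varphi$ into the relevant fragment and test equivalence, but our translations have only non-elementary size bounds. It is much cheaper to test invariance directly.

**Theorem 5.** *Satisfiability, and invariance under each of twists, early twin swaps, and padding, are decidable in exponential space.*

*Proof sketch.* For each time $t$, we compute which pairs of truth assignments to subformulas a node can have before and after a modification. This set has exponential size and determines the set for time $t+1$. See Appendix B.5. ∎

For a lower bound, the logic seems too weak: it sees only boundedly many hops and cannot recognise a neighbour it has met before. All nodes, however, start at the same time, and this shared clock is enough.

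**Theorem 6.** *Satisfiability of $\mathsf{PTL}{\times}\mathsf K$ over temporal graphs is ExpSpace-hard.*

*Proof sketch.* A node can count time modulo an exponentially large number. A tree of such nodes exposes exponentially many residues of the current time, and hence exponentially many of its binary digits. The root uses the time as the program counter of a doubly exponentially long product in $S_5$. See Appendix B.6. ∎

**Corollary 7.** *Deciding whether a formula is expressible by a time-and-graph TGNN is ExpSpace-complete. The same holds for global TGNNs.*

*Proof.* Membership follows from Theorems 1, 3, and 5. For hardness, map $\chi$ to $\varphi=\mathsf Y\chi\land\Diamond(a\land\mathsf Yb)$, with $a,b$ fresh. If $\chi$ is unsatisfiable, a constant network expresses $\varphi$.

Otherwise, take a model $(TG,v)$ of $\chi$ of length $n$. Add isolated nodes $x,y$, uncoloured except that $x$ has $b$ at time $n$. Append a snapshot with edges $\{v,x\}$ and $\{v,y\}$, in which only $x$ has $a$. The result satisfies $\varphi$. Twisting by the transposition of $x$ and $y$ at time $n+1$ falsifies $\varphi$, and so does their twin swap at time $n$. Hence neither architecture expresses $\varphi$. The claim follows from Theorem 6, as ExpSpace is closed under complement. ∎

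## 8 Conclusion

We have determined exactly which formulas of $\mathsf{PTL}{\times}\mathsf K$ time-and-graph and global TGNNs express. The fragment $\mathcal L_1$ of [14] is complete up to equivalence, whereas $\mathcal L_2$ must be enlarged to $\mathcal L_2^+$. Recognising whether either architecture suits a specification has the same complexity as checking that the specification is consistent.

**Limitations.** The characterisations are relative to $\mathsf{PTL}{\times}\mathsf K$, and the proofs use both the absence of counting modalities and the freedom of edges to change. We do not determine the exact fragment of the sum-aggregating subclass, or the optimal size of our translations. Nothing is claimed about learnability.

## A Omitted definitions

**Bounded morphisms.** A map $f$ between labelled static graphs is a *bounded morphism* if it preserves labels and maps $N(x)$ onto $N(f(x))$ for every $x$. Then $x$ and $f(x)$ satisfy the same $\mathsf K$-formulas.

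A *clone* of a node $x$ in a temporal graph is a new node with the colours and neighbours of $x$ at all times. By induction on formulas, adding a clone changes no truth value, and the clone satisfies the same formulas as $x$.

**Types and memories.** Fix $\varphi$. The *type* of $x$ at time $t$ is the set of subformulas of $\varphi$ true at $(x,t)$. The *memory* of $x$ after time $t$ is the set of temporal subformulas of $\varphi$ that hold at $(x,t+1)$, whatever the next snapshot is. After time $0$ it is empty.

The type determines the memory: $\mathsf Y\psi$ is in the memory iff $\psi$ is in the type, and $\mathsf P\psi$ is in the memory iff $\psi$ or $\mathsf P\psi$ is in the type. In turn, the types at time $t$ are obtained by evaluating subformulas in the static graph $G_t$. Temporal subformulas are then read as atoms, with values given by the memories after $t-1$.

**Grafts.** A *history* is a pointed temporal graph, possibly of length $0$. Its memory is the final memory of its point.

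Let $G$ be a static coloured graph with a history $p_y$ of length $t-1$ for each node $y$. Their *graft* is formed by taking the disjoint union of the $p_y$, identifying the point of $p_y$ with $y$, and appending $G$ as snapshot $t$. All other nodes are isolated and uncoloured in that snapshot.

## B Omitted proofs

### B.1 Proof of Theorem 1

Let $A$ and $B$ be static graphs labelled over disjoint sets of atoms. In the tensor product $A\otimes B$, the node $(a,b)$ has neighbourhood $N(a)\times N(b)$ and carries the atoms of both $a$ and $b$. The next lemma is standard [13].

**Lemma 1.** *From a $\mathsf K$-formula $\theta$ one can compute $\theta^\otimes=\bigvee_i(\alpha_i\land\beta_i)$, with each $\alpha_i$ over the first set of atoms and each $\beta_i$ over the second, such that for all $A,B,a,b$: $\theta$ holds at $(a,b)$ in $A\otimes B$ iff $A,a\models\alpha_i$ and $B,b\models\beta_i$ for some $i$.*

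*Proof.* Use induction on $\theta$. Atoms and $\top$ are immediate, and conjunction follows by distributivity. For negation use $\bigvee_I(\bigwedge_{i\in I}\neg\alpha_i\land\bigwedge_{i\notin I}\neg\beta_i)$, where $I$ ranges over sets of indices. For $\Diamond$ use $\bigvee_i(\Diamond\alpha_i\land\Diamond\beta_i)$. ∎

Write any formula as $\psi=\theta[Q_1\psi_1,\dots,Q_m\psi_m]$. Here the $Q_j\psi_j$ are its outermost temporal subformulas, and $\theta$ is a $\mathsf K$-formula over placeholders and colours. Apply Lemma 1 to these two sets of atoms, and define recursively

$$\psi^*=\theta^\otimes[Q_1\psi_1^*,\dots,Q_m\psi_m^*].$$

Every $\Diamond$ of $\psi^*$ comes from some $\alpha_i$, some $\beta_i$, or some $\psi_j^*$. Hence $\psi^*\in\mathcal L_1$.

**Lemma 2.** *For every $TG$ of length $n$ with node set $V$, there are temporal graphs $H,H'$ of length $n$ on a common node set $W\supseteq V$ such that, for all $v\in V$, $t\le n$, and $\psi$:*

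- *(i) $\psi$ holds at $(v,t)$ in $H$ iff $\psi$ holds at $(v,t)$ in $TG$;*
- *(ii) $\psi$ holds at $(v,t)$ in $H'$ iff $\psi^*$ holds at $(v,t)$ in $TG$;*
- *(iii) $H'$ arises from $H$ by a sequence of twists, each fixing every node of $V$.*

*Proof.* We use induction on $n$, the case $n=0$ being vacuous. Let $H_0,H_0'$, with node set $W_0$, be given for $TG_{\le n-1}$. Put $W=W_0\times V$ and identify $v\in V$ with $(v,v)$.

Before time $n$, each set $W_0\times\{b\}$ carries a separate copy of $H_0$ in $H$, and of $H_0'$ in $H'$. At time $n$, a node $(a,b)\in V\times V$ has neighbourhood $N_n(a)\times N_n(b)$. Its colours are $c_n(a)$ in $H$ and $c_n(b)$ in $H'$. The remaining nodes are isolated and uncoloured at time $n$. For $t<n$, claims (i) and (ii) are inherited, so let $t=n$.

(i) By induction, a temporal formula holds at $(a,b)\in V\times V$ in $H$ iff it holds at $a$ in $TG$. Consider the pairs whose coordinates are both isolated or both non-isolated in $G_n$. They include the diagonal and are closed under adjacency. On them, $(a,b)\mapsto a$ is a bounded morphism for colours and temporal atoms. This proves (i).

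(ii) By induction, $Q_j\psi_j$ holds at $(a,b)\in V\times V$ in $H'$ iff $Q_j\psi_j^*$ holds at $a$ in $TG$. So the last snapshot on $V\times V$ is $A\otimes G_n$, where $A$ is $(V,E_n)$ labelled with the truth values of the $Q_j\psi_j^*$. Apply Lemma 1 at $(v,v)$.

(iii) Perform the twists leading from $H_0$ to $H_0'$ in all copies at once. They move only nodes outside $V\times V$, which are isolated at time $n$, so they remain twists. Finally, twist at time $n$ by the map that sends $(a,b)\in V\times V$ to $(b,a)$ and fixes all other nodes. ∎

*Proof of the theorem.* (1)⇒(2). A twist at time $t$ leaves the earlier states unchanged, so $M_2$ receives the same input at time $t$. At a node fixed by $\sigma$, the two inputs of $M_1$ are isomorphic pointed graphs. Hence fixed nodes keep their states at time $t$. Afterwards they are adjacent only to fixed nodes, so they keep all later states.

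(2)⇒(3). By Lemma 2, $\varphi$ is equivalent to $\varphi^*$.

(3)⇒(4). This is [14, Theorem 4]; we give a short construction. As in [2], $M_1$ evaluates the present subformulas from the colours, and $M_2$ evaluates the past subformulas from the memories. Every subformula is a Boolean combination of these. The cell outputs the one-hot encoding of the joint truth assignment, using one neuron per assignment. Both the next memory and the truth of $\varphi$ are linear functions of this vector, and the initial state $\mathbf 0$ gives the empty memory.

(4)⇒(1) is immediate. ∎

### B.2 Proof of Theorem 2

We use a standard counting argument, as in [8].

**Lemma 3.** *Let $g$ be the output of an acyclic network of $m$ $\mathsf{trReLU}$ neurons, and fix vectors $\mathbf x_1,\dots,\mathbf x_N$. As $\mathbf y$ varies, the set $\{i:g(\mathbf x_i+\mathbf y)=1\}$ takes at most $(4m3^mN+1)^m$ values.*

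*Proof.* The network reads its input through $m$ linear forms. For each of the $3^m$ choices of linear pieces of the activations, every pre-activation is an affine function of these forms. Comparing all these functions with $0$ and $1$ determines whether $g=1$. The set is therefore determined by the signs of $h=2m3^mN$ affine functions on $\mathbb R^m$. These have at most $(2h+1)^m$ sign patterns. ∎

The formula $\varphi_k$ is equivalent to the $\mathcal L_1$ formula

$$\bigvee_{w\in\{0,1\}^k}\big(\Box(\mathsf Y\bar b=w)\land\Diamond(\bar a=w)\big),$$

where each equation abbreviates a conjunction of $k$ literals. So it is expressible.

For the lower bound, take two snapshots of a star with $2^k$ leaves, pointed at its uncoloured centre. At time $1$, every leaf spells $w$ in the colours $b_i$. At time $2$, the leaves spell, in the colours $a_i$, exactly the words of a nonempty set $S$. Then $\varphi_k$ holds iff $w\in S$.

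At time $2$, the output of $M_1$ depends only on $S$ and that of $M_2$ only on $w$. Their concatenation is a sum of two vectors padded with zeros. If $\mathit{Cell}$ and $\mathsf{out}$ have $m$ neurons together, Lemma 3 gives $2^{2^k}-1\le(4m3^m2^k+1)^m$. Hence $m=\Omega(2^{k/2})$. ∎

### B.3 Proof of Theorem 3

**(1)⇒(2).** Padding changes neither the messages nor their time differences.

For a twin swap of $x,y$ at $t<n$, the transposition of $x$ and $y$ is an isomorphism between the two prefixes of length $t$. Embeddings at times $s\le t$ therefore change only by this transposition. Every set $N_s(z)$ with $s\le t$ contains both or neither of $x,y$. So each node receives the same multiset of messages from these times. By induction on layers, all embeddings at times after $t$ are unchanged.

**(3)⇒(1).** Let $\varphi\in\mathcal L_2^+$. By induction on subformulas, the argument of every temporal operator is false at a node until that node has an edge. So all temporal subformulas are false up to and including the time of its first edge. Similarly, temporal subformulas of depth $0$ are always false.

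Let $\eta$ be the identity and $\circ$ concatenation. Layer $i\ge1$ computes all subformulas of depth at most $i$, as follows. The messages received by $(x,t)$ reveal when $x$ had edges. They also reveal, for every $s\le t$, which subformulas $\Diamond\psi$ of depth at most $i$ held at $(x,s)$. The aggregation evaluates the blind subformulas of depth at most $i$ chronologically, starting at the first edge of $x$. If there are no messages, it sets all constituents to false. The combination then uses the current colours to evaluate the other subformulas.

**(2)⇒(3).** Fix $\varphi$. For $r\ge-1$, the *$r$-memory* is the part of the memory consisting of formulas of depth at most $r$. Let $\approx_r$ be the least equivalence relation on histories of equal length that relates

- histories with the same $r$-memory, and
- histories that differ by a twin swap at any time, including the last.

Write $p\rightsquigarrow_r m$ if $p$ is $\approx_r$-equivalent to a history with $r$-memory $m$.

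**Lemma 4.** *Let $r\ge0$ and consider a graft pointed at $x$. Replacing $p_x$ by an $\approx_r$-equivalent history, or $p_y$ for $y\ne x$ by an $\approx_{r-1}$-equivalent history, yields an $\approx_r$-equivalent graft.*

*Proof.* It suffices to check the two generating steps. A twin swap inside a grafted history is a twin swap of the graft. Subformulas of depth at most $r$ at $x$ depend on $p_x$ only through its $r$-memory. They depend on any other $p_y$ only through its $(r-1)$-memory, since reaching $y$ takes a $\Diamond$. ∎

The main step is that every history is equivalent to one whose memory is described by shielded formulas.

**Lemma 5.** *For every $r\ge-1$, one can assign a blind shielded formula $\psi^r$ to each subformula $\psi$ of $\varphi$ of depth at most $r$, so that the following holds. Let $\mu_r(x,t)$ be the set of temporal subformulas $Q\psi$ of depth at most $r$ such that $Q(\psi^r)$ holds at $(x,t+1)$. Then, for all $TG$, $x$, and $t\ge0$,*

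$$(TG_{\le t},x)\rightsquigarrow_r\mu_r(x,t).$$

*Proof.* Note that $\mu_r(x,t)$ depends only on $TG_{\le t}$. We use induction on $r$. For $r=-1$ all $r$-memories are empty, so let $r\ge0$.

*Views.* Label $y$ at time $t$ by $\lambda(y,t)=(c_t(y),\mu_{r-1}(y,t-1))$, and put

$$W_0(x,t)=\emptyset,\qquad W_{i+1}(x,t)=\{(\lambda(y,t),W_i(y,t)):y\in N_t(x)\}.$$

Each $W_i$ has finitely many possible values and determines $W_j$ for $j\le i$. The condition $\mu_{r-1}(x,t-1)=m$ is expressed at $(x,t)$ by a blind shielded formula. By induction on $i$, so is $W_i(x,t)=W$, since it is a Boolean combination of formulas $\Diamond\chi$ with $\chi$ shielded.

*Canonical colours.* Call $a\subseteq C$ *admissible* at $(x,t)$ if every $u\in N_t(x)$ has a neighbour $w\in N_t(u)$ with

$$c_t(w)=a,\qquad\mu_{r-1}(w,t-1)=\mu_{r-1}(x,t-1),\qquad W_r(w,t)=W_r(x,t).$$

Taking $w=x$ shows that $c_t(x)$ is admissible. Admissibility of $a$ is expressed by the blind shielded formula

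$$\bigvee_{m,W}\Big(\mu_{r-1}=m\ \land\ W_r=W\ \land\ \Box\Diamond(\text{colours}=a\land\mu_{r-1}=m\land W_r=W)\Big).$$

Let $\hat a(x,t)$ be the least admissible set in a fixed linear order. Then $\hat a(x,t)=a$ is also expressed by a blind shielded formula.

*The formulas.* Let $\mathrm{Tr}(a,m,W)$ be the undirected tree whose root has colours $a$ and memory $m$. The root has one child for each $(\lambda,W')\in W$. This child is labelled $\lambda$, and $W'$ is unfolded below it in the same way. Evaluating the subformulas of depth at most $r$ at the root yields a next $r$-memory, which we call $F(a,m,W)$.

The value of $\psi$ at the root depends on $m$ only through the temporal subformulas of $\psi$. By recursion on $\psi$, we can thus choose $\psi^r$ to hold at $(x,t)$ iff $\psi$ holds at the root of

$$\mathrm{Tr}\big(\hat a(x,t),\mu_r(x,t-1),W_r(x,t)\big).$$

Indeed, this condition is a Boolean combination of the conditions $\hat a=a$ and $W_r=W$ and of the formulas $Q(\chi^r)$, for subformulas $Q\chi$ of $\psi$. So $\psi^r$ is blind and shielded. By construction,

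$$\mu_r(x,t)=F\big(\hat a(x,t),\mu_r(x,t-1),W_r(x,t)\big).\tag{1}$$

*Correctness.* We use induction on $t$, for all temporal graphs at once. The case $t=0$ is trivial. Let $TG$ have length $t\ge1$. We first prove a version of the claim with the true colours:

$$(TG,x)\rightsquigarrow_r F\big(c_t(x),\mu_r(x,t-1),W_r(x,t)\big).\tag{2}$$

Form the undirected tree of walks of length at most $r$ from $x$ in $G_t$. Give a walk ending in $y$ the colours of $y$, and graft $(TG_{\le t-1},y)$ onto it. By induction on $k$, a walk of length at most $r-k$ agrees with its endpoint on subformulas of depth at most $k$. So this graft, pointed at the root, has the same $r$-memory as $(TG,x)$.

By the two induction hypotheses and Lemma 4, we may replace the grafted histories without leaving the $\approx_r$-class. We give the root a history with $r$-memory $\mu_r(x,t-1)$. We give every other walk, ending in $y$, one with $(r-1)$-memory $\mu_{r-1}(y,t-1)$. Now send the walk $xy_1\dots y_j$ to the tree node reached along the pairs $(\lambda(y_i,t),W_{r-i}(y_i,t))$, $i\le j$. This is a bounded morphism onto $\mathrm{Tr}(c_t(x),\mu_r(x,t-1),W_r(x,t))$, which proves (2).

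Next, obtain $TG^+$ by adding a clone $x'$ of $x$ and changing its colours at time $t$ to $\hat a(x,t)$. Cloning preserves $\mu_r(\cdot,t-1)$ and $\mu_{r-1}(\cdot,t-1)$, and $x'$ has the same values as $x$.

We claim that, for $i\le r$, the views $W_i(\cdot,t)$ of the old nodes are unchanged and $W_i(x',t)=W_i(x,t)$. The second part holds because $x$ and $x'$ have the same neighbours. The first follows by induction on $i$. The pair that $x'$ contributes to the view of a neighbour $u$ is already contributed by the node $w$ from the definition of admissibility.

Thus (2) gives the same $r$-memory for $(TG,x)$ and $(TG^+,x)$, so these histories are equivalent. Swapping the twins $x,x'$ at time $t$ turns $(TG^+,x)$ into a history isomorphic to $(TG^+,x')$. Finally, (2) for $(TG^+,x')$ together with (1) gives

$$(TG,x)\approx_r(TG^+,x)\approx_r(TG^+,x')\rightsquigarrow_r\mu_r(x,t).\qquad∎$$

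*From $\varphi$ to a shielded formula.* Let $d$ be the depth of $\varphi$. Obtain $\varphi'$ by replacing each outermost temporal subformula $Q\psi$ by $Q(\psi^d)$. Then $\varphi'$ is shielded.

Given $(TG,v)$ of length $n$, graft the histories $(TG_{\le n-1},y)$ onto $G_n$. This preserves the truth of $\varphi$ at $v$. By Lemma 5, we can replace each history by an $\approx_d$-equivalent one with memory $\mu_d(y,n-1)$. Each generating step either preserves the memory of that history or is an early twin swap of the graft. So the truth of $\varphi$ is again preserved. The final graft satisfies $\varphi$ at $v$ iff $(TG,v)$ satisfies $\varphi'$. Hence $\varphi\equiv\varphi'$.

*From a shielded formula to $\mathcal L_2^+$.* On edgeless temporal graphs, the value of a blind shielded formula $\alpha$ depends only on the time. By induction, it is constant from time $k+1$ on, where $k$ is the nesting depth of temporal operators in $\alpha$. Call this constant $\alpha_\infty$.

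Define a translation $\psi\mapsto\psi^\circ$ that fixes colours and $\top$, commutes with $\neg$, $\land$, and $\Diamond$, and satisfies

$$(\mathsf Y\alpha)^\circ=\begin{cases}\neg\mathsf Y\neg\alpha^\circ&\text{if }\alpha_\infty\text{ is true},\\ \mathsf Y\alpha^\circ&\text{otherwise},\end{cases}\qquad(\mathsf P\alpha)^\circ=\begin{cases}\top&\text{if }(\mathsf P\alpha)_\infty\text{ is true},\\ \mathsf P\alpha^\circ&\text{otherwise}.\end{cases}$$

Let $K$ be the nesting depth of temporal operators in $\varphi'$. By induction on the subformulas $\psi$ of $\varphi'$, $\psi^\circ$ holds at $(x,t)$ iff $\psi$ holds at $(x,t+K)$ after $K$ paddings. Invariance under padding gives $\varphi\equiv(\varphi')^\circ$.

Let $\alpha$ be the argument of a temporal operator in $\varphi'$. Setting all constituents of the blind formula $\alpha^\circ$ to false gives its value on a single edgeless snapshot, which is $\alpha_\infty$. The translation applies temporal operators to $\alpha^\circ$ only when $\alpha_\infty$ is false, and to $\neg\alpha^\circ$ only when it is true. Hence $(\varphi')^\circ\in\mathcal L_2^+$. ∎

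### B.4 Proof of Theorem 4

For an integer time difference $\ell$, the message $\mathsf{trReLU}(\mathsf{trReLU}(\ell-1)-\mathsf{trReLU}(\ell-2))$ is $1$ if $\ell=2$ and $0$ otherwise. Summing these messages and truncating expresses $\mathsf{YY}\Diamond\top$.

Consider two uncoloured temporal graphs of length $4$ on two nodes. One has an edge only at time $2$, the other only at time $1$. The formula $\mathsf{YY}\Diamond\top$ separates them.

We show by induction that $\mathcal L_2$ formulas agree at the respective times of the edge, and at time $4$. At the time of the edge, $\mathsf Y\Diamond\psi$ and $\mathsf P\Diamond\psi$ are false, and $\Diamond\psi$ refers to the other node at that time. At time $4$, $\Diamond\psi$ and $\mathsf Y\Diamond\psi$ are false, and $\mathsf P\Diamond\psi$ refers to the other node at the time of the edge. This proves the first claim.

For the second, build one temporal graph of length $N+1$. For each $s\le N$, it has a node $x_s$ always coloured $a$ and a node $y_s$ always coloured $b$. For all $S,T\subseteq\{1,\dots,N\}$, it has an uncoloured node $v_{S,T}$. At time $s\le N$, this node is adjacent to $x_s$ if $s\in S$ and to $y_s$ if $s\in T$. There are no other edges. Then $\mathsf P(\Diamond a\land\Diamond b)$ holds at $(v_{S,T},N+1)$ iff $S\cap T\ne\emptyset$.

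Since the graph is fixed, so are the embeddings of all $x_s$ and $y_s$. In every layer, the aggregate at $(v_{S,T},N+1)$ is thus a vector depending on $S$ plus a vector depending on $T$. Stacking these over the layers, the output has the form $g(\mathbf x_S+\mathbf y_T)$ for a network $g$ independent of $N$. Taking singletons $S$ in Lemma 3 gives $2^N\le(4m3^mN+1)^m$ with $m$ fixed. This fails for large $N$. ∎

### B.5 Proof of Theorem 5

We may assume that $C$ is the set of colours in $\varphi$. We use type elimination [12].

**Lemma 6.** *Let $\Sigma$ be a subformula-closed set of $\mathsf K$-formulas and $\Lambda$ a set of valuations of its atoms. The set $\Theta$ of $\Sigma$-types realised in graphs with all labels in $\Lambda$ is computable in time $2^{O(|\Sigma|)}$.*

*Proof.* Start with the Boolean-consistent subsets of $\Sigma$ whose atoms form a valuation in $\Lambda$. Call $\tau$ and $\rho$ *compatible* if, for all $\Diamond\psi\in\Sigma$, $\psi\in\rho$ implies $\Diamond\psi\in\tau$, and $\psi\in\tau$ implies $\Diamond\psi\in\rho$. Repeatedly delete any $\tau$ that contains some $\Diamond\psi$ but has no remaining compatible $\rho\ni\psi$.

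Realised types survive. Conversely, let $\Theta$ be the set of survivors. On $\Theta\times\{0,1\}$, join $(\tau,0)$ to $(\rho,1)$ whenever $\tau$ and $\rho$ are compatible. By induction on formulas, $(\tau,i)$ has type $\tau$. ∎

**The procedure.** For each kind of modification, we define sets $R_t$ of pairs of memories. For twists and swaps, $R_0=\{(\emptyset,\emptyset)\}$. For padding, $R_0=\{(\emptyset,m_1)\}$, where $m_1$ is the memory after one snapshot without edges or colours.

A pair $(\tau,\tau')$ of types is *produced at time $t$* by one of two rules.

- *Propagation.* The nodes of some static coloured graph are assigned pairs from $R_{t-1}$. Some node has type $\tau$ under the first memories and $\tau'$ under the second.
- *Modification* (not used for padding). The nodes of some static graph with colouring $c$ are assigned first components of pairs in $R_{t-1}$. For twists, the underlying graph has an automorphism $\sigma$ with $\sigma^2=\mathrm{id}$, and some fixed node has type $\tau$ under $c$ and $\tau'$ under $c\circ\sigma$. For swaps, two nodes $x,y$ with the same neighbours and memory have types $\tau$ and $\tau'$.

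The set $R_t$ consists of the pairs of memories determined by the pairs produced at time $t$. We claim that $\varphi$ fails to be invariant iff some produced pair disagrees on $\varphi$. For swaps, only pairs produced by propagation count in this test.

**Soundness.** By induction on $t$, each produced pair consists of the final types of the points of two histories. These are related by a sequence of twists, a sequence of twin swaps, or one padding, respectively.

For propagation, graft the histories given by the induction hypothesis. Twists remain twists, since they move no point and all other nodes are isolated in the new snapshot. Swaps become early swaps. A graft of padded histories is the padded graft.

For a twist modification, graft any histories with the assigned memories. For a swap modification, first delete $y$ and graft. Then restore $y$ as a clone of $x$ with its own colours at time $t$.

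**Completeness.** For padding, use propagation at every time. Now consider a single twist or swap at time $t$. Before $t$ the two graphs coincide, so every node has a pair $(\tau,\tau)$ produced by propagation.

For a twist, the pairs of the fixed nodes at time $t$ are produced by modification. Later, these nodes are closed under adjacency, so propagation applies to them.

For a swap, the two twins exchange their types at time $t$, and all other nodes keep theirs. So all pairs at time $t$ are produced, and propagation applies afterwards. This proves the claim.

**Computing $R_t$ from $R_{t-1}$.** For propagation, apply Lemma 6 to two copies of the subformulas, which share the colours but have separate temporal atoms.

For swaps, compute $\Theta$ for the allowed labels. A pair $\tau,\tau'\in\Theta$ is produced iff both of the following hold:

- $\tau$ and $\tau'$ contain the same temporal formulas;
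- each $\Diamond\psi\in\tau\cup\tau'$ has some $\rho\in\Theta$ that contains $\psi$ and is compatible with both types.

Common neighbours show necessity. For sufficiency, add two nodes to the graph in Lemma 6, adjacent to every $(\rho,0)$ with $\rho$ compatible with both types.

For twists, consider a graph $Z$ with some nodes marked by an atom $f$. Each node has two labels $(c^0,m^0)$ and $(c^1,m^1)$, which are equal at marked nodes. Let $Z'$ consist of two copies of $Z$ glued at the marked nodes, with copy $i$ labelled $(c^i,m^i)$. Exchanging the copies is an involutive automorphism fixing exactly the marked nodes. After the twist, copy $i$ is labelled $(c^{1-i},m^i)$.

These instances suffice. Given any $(G,\sigma)$, take $Z=G$, mark the fixed nodes, and let the $i$-th label of $z$ be the label of $\sigma^i(z)$. Then $(z,i)\mapsto\sigma^i(z)$ is a bounded morphism from $Z'$ to $G$, both before and after the twist.

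The truth of $\psi$ at $(z,i)$ is expressed in $Z$ by a formula $\psi^{(i)}$. The translation selects the appropriate atoms, commutes with the Boolean connectives, and has

$$(\Diamond\psi)^{(i)}=\Diamond\psi^{(i)}\lor(f\land\Diamond\psi^{(1-i)}).$$

For both copies and both labellings, this gives $O(|\varphi|)$ distinct subformulas, so Lemma 6 applies.

Thus $R_t$ is computed from $R_{t-1}$ in exponential time, by a rule independent of $t$. There are at most $2^{4^{|\varphi|}}$ possible sets, so it suffices to iterate that many times, storing one set and a binary counter. Finally, $\varphi$ is satisfiable iff propagation from $\{(\emptyset,\emptyset)\}$ produces a type containing $\varphi$. ∎

### B.6 Proof of Theorem 6

We use three known facts.

- Truth of quantified Boolean formulas is PSpace-complete under logarithmic-space reductions [16].
- Every $5$-cycle in $S_5$ is a commutator of two $5$-cycles [3].
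- Given the first $k$ primes and the residues modulo them of a number smaller than their product, its binary expansion is computable in logarithmic space [6, 10].

Fix a language $L\in$ ExpSpace and an input $w$. Below, "polynomial" and "exponential" refer to $|w|$.

**Step 1: a product of permutations.** This step follows [3, 5]. Apply the first fact to $w$ extended by exponentially many blanks. Then $w\in L$ iff a formula

$$\exists x_1\forall x_2\dots\exists x_{N-1}\forall x_N\,f(\bar x)$$

of exponential size is true. The value $f(\bar x)$ is computable in polynomial space, given read-only access to $\bar x$. The formula is the value of a complete binary tree of NAND gates of height $N$, whose leaves are the values $f(\bar x)$.

For each $5$-cycle $\gamma$, fix $5$-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. For a tree node $z$ of height $h$, define a word $B(z,\gamma)$ of length $8^h$ over $S_5$. For a leaf, it is $\gamma$ if the leaf is true and $\mathrm{id}$ otherwise. For a node with children $z_0,z_1$, it is

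$$B(z_0,\alpha)\,B(z_1,\beta)\,B(z_0,\alpha^{-1})\,B(z_1,\beta^{-1})\ \gamma\ \mathrm{id}\cdots\mathrm{id}.$$

By induction, its product is $\gamma$ if $z$ is true and $\mathrm{id}$ otherwise.

Let $\pi_0\dots\pi_{8^N-1}$ be this word for the root and a fixed $\gamma$. Its product differs from $\mathrm{id}$ iff $w\in L$. Given access to the digits of $j$, we can compute $\pi_j$ in polynomial space. We scan the octal digits from the most significant one, keeping the current $5$-cycle. We evaluate $f$ at most once, on the parities of the digits.

**Step 2: computing from residues.** Let $M\ge8^N$ be the product of the first $3N$ primes, each of which has polynomially many bits. For $u\in\mathbb N$, put $j=u\bmod M$. Let $o(u)$ consist of the permutation $\pi_j$ (or $\mathrm{id}$ if $j\ge8^N$) and a flag indicating whether $j=8^N-1$. By the third fact, a polynomial-space machine computes $o(u)$ if it can query $u\bmod q$ for numbers $q$ with polynomially many bits. It recomputes the digits of $j$ on demand.

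We implement queries using two registers $q\ge1$ and $r$, initially $1$ and $0$. A query sets $q$ and guesses $r$ in a single step. A run is *valid for $u$* if $r=u\bmod q$ in all its configurations. Then $o(u)=o$ iff some valid run outputs $o$.

Express reachability within $2^{i+1}$ steps by the usual formula

$$\mathrm{Reach}_{i+1}(A,B)=\exists D\,\forall A'B'\,\big((A',B')\in\{(A,D),(D,B)\}\to\mathrm{Reach}_i(A',B')\big).$$

Here $\mathrm{Reach}_0(A,B)$ says that $B$ follows from $A$ in at most one step and satisfies $r=u\bmod q$. After unfolding, $\mathrm{Reach}_0$ occurs once, positively. So for each of the $240$ possible outputs $o$, we obtain in polynomial time a condition

$$o(u)=o\iff\mathsf Q_1y_1\dots\mathsf Q_ky_k\ \theta_o\big(\bar y,\ [q\ge1\text{ and }r=u\bmod q]\big).\tag{3}$$

Here the $\mathsf Q_i$ are Boolean quantifiers, and $q,r$ are blocks of the variables $\bar y$. The formula $\theta_o$ is propositional, independent of $u$, and monotone in its last argument.

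**Step 3: certifying $o(t-1)$ at time $t$.** Use colours for $\bar y$, for a further block $z$ of counter bits, and for level markers $l_1,\dots,l_k$. Write $\mathsf H\psi$ for $\psi\land\neg\mathsf P\neg\psi$, and apply $\mathsf Y$ to blocks bitwise. Put

$$\mathit{clock}=(q\ge1)\land(z=r)\land\mathsf H(\neg\mathsf Y\top\to z=0)\land\mathsf H\big(\mathsf Y\top\to(q=\mathsf Yq\land z=\mathrm{inc}_q(\mathsf Yz))\big).$$

Here $\mathrm{inc}_q(z)$ is $0$ if $z+1=q$, and $z+1$ otherwise. This formula has polynomial size. If it holds at time $t$, then $r=(t-1)\bmod q$. Conversely, if $q\ge1$ and this equation holds, we can make $\mathit{clock}$ true by choosing $z$ and the node's earlier colours.

We encode the quantifiers as in [11]. Put $\xi_k=\theta_o(\bar y,\mathit{clock})$ and

$$\xi_{i-1}=\delta_i\land\Box(l_i\to\xi_i)\land\bigwedge_{j<i}\big((y_j\to\Box(l_i\to y_j))\land(\neg y_j\to\Box(l_i\to\neg y_j))\big).$$

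Here $\delta_i=\Diamond l_i$ if $\mathsf Q_i=\exists$, and $\delta_i=\Diamond(l_i\land y_i)\land\Diamond(l_i\land\neg y_i)$ otherwise. Let $\xi^o=\xi_0$.

Suppose $\xi_i$ holds at $(x,t)$. By downward induction on $i$, the part of (3) after the $i$-th quantifier is then true for $u=t-1$ and the values of $y_1,\dots,y_i$ at $x$. The base case uses monotonicity. So $\xi^o$ can hold at time $t$ only if $o=o(t-1)$.

Conversely, let $o=o(t-1)$, and let $v$ be a node without level markers that is isolated at time $t$. At that time, attach to $v$ a tree of fresh nodes representing a winning strategy for (3). Nodes at depth $i$ carry $l_i$ as their only marker, together with the chosen values of $y_1,\dots,y_i$. Give each leaf a correct counter whenever its $q$ and $r$ satisfy the bracketed condition. The fresh nodes are isolated at all other times. Then $\xi^o$ holds at $(v,t)$.

**Step 4: the formula.** Introduce a colour for each output $o$ and each $g\in S_5$. Let $\mathit{step}$ state that:

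- exactly one $o$ and exactly one $g$ hold;
- $\xi^o$ holds for that $o$;
- $g$ is the previous value of $g$, or $\mathrm{id}$ at time $1$, multiplied on the right by the permutation in $o$.

Let $\mathit{flag}$ be the disjunction of the flagged outputs, and put

$$\chi=\mathsf H\,\mathit{step}\land\mathit{flag}\land\neg\mathsf P\,\mathit{flag}\land(g\ne\mathrm{id}).$$

This formula is computable in polynomial time.

In any model of $\chi$, the point carries $o(t-1)$ at each time $t$. The first flagged time is $8^N$, so this is the length of the model. The final value of $g$ is then $\pi_0\cdots\pi_{8^N-1}$, and hence $w\in L$.

Conversely, let $w\in L$. Colour a node $v$ with these outputs and partial products for $8^N$ steps, and attach a fresh tree from Step 3 at each time. The result is a finite model of $\chi$. ∎
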